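# The Reach of the Filtering LMI for Stabilizing Controllers: Exact Worst-Case Filter Order and a SISO Volume Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Oliveira and Zheng certify a stabilizing controller by a stable filter with Bézout residual below one, and compute such filters from a linear matrix inequality (LMI) with as many filter states as plant states. We determine which controllers this LMI returns. Consider any minimal, strictly proper, discrete-time plant of order $n$ with an observer-based coprime factorization. We prove that exactly $2n-g$ filter states are needed to reach all stabilizing controllers of order $n$, where $g$ is the largest geometric multiplicity of an observer pole. For any fixed residual tolerance below one, the number is $2n$. With $p$ independent outputs, the optimum over all coprime factorizations is $2n-p$. For single-input single-output (SISO) plants of large order, an $n$-state filter reaches an exponentially small fraction of the strictly proper stabilizing controllers of order $n$, measured by coefficient volume, whatever the factorization. For the best factorization this fraction is $e^{-\Theta(n)}$.

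## I. Introduction

A parameterization of stabilizing controllers lets a designer search over them without treating stability separately. The Youla parameterization [2] and its system-level [3] and input-output [4] counterparts omit no stabilizing controller. They are infinite-dimensional, however, and truncating them is costly [5].

De Oliveira and Zheng [1] proposed a finite-dimensional alternative. For a plant $\mathbf M^{-1}\mathbf N$, the stabilizing controllers are the ratios $\mathbf Y\mathbf X^{-1}$ of stable transfer matrices with $\|\mathbf M\mathbf X-\mathbf N\mathbf Y-I\|_\infty<1$. Finding such a pair is a filtering problem, which they solve by an LMI whose filter has the order $n$ of the plant. Their theorem concerns feasibility: if some filter exists, so does one of order $n$. The LMI is also presented as covering all stabilizing controllers [1, Remark 4]. This does not follow, because reducing the filter may change the controller. The difference matters once a cost or a structural constraint is added.

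In this paper, we measure that difference for minimal, strictly proper, discrete-time plants.

1. For observer-based factorizations, we express the least filter order of a controller as a minimum rank over two Lyapunov matrices (Theorem 1).
2. We find its exact maximum over controllers of any order $q\ge n$, for every such plant, observer gain and tolerance (Theorems 2 and 3). Unless the whole state is measured, the LMI of [1] misses an open set of full-order controllers, even if finitely many gains are tried. We also give the smallest enlargement that misses none (Corollary 2).
3. For SISO plants, the reached fraction of strictly proper full-order stabilizing controllers decays exponentially in $n$, uniformly over plants and factorizations (Theorem 5).

The rank formula uses the elimination technique of reduced-order $\mathcal H_\infty$ control and filtering [6]–[8], here with the controller held fixed. The residual condition is, up to scaling, a positive-real condition of the kind used in [9] and in the central-polynomial method [10]. That method is known to be conservative at fixed order, and other obstructions to LMI reformulation are studied in [11]. We know of no earlier exact order or volume bound for the controllers that the residual condition certifies.

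Section II states the problem, and Section III proves the rank formula. Sections IV and V treat the worst-case order and the volume. Section VI gives two examples, and Section VII concludes. Two lemmas are proved in the appendix.

## II. Preliminaries and Problem Statement

### A. System model and coprime factorizations

The plant $\mathbf G$ and the controller $\mathbf K$ are

$$x^+=Ax+Bu,\quad y=Cx,\qquad\qquad \xi^+=A_K\xi+B_Ky,\quad u=C_K\xi+D_Ky,$$

with $x\in\mathbb R^n$, $n\geq1$, and $y\in\mathbb R^p$. The *order* of a transfer matrix is its McMillan degree. A matrix or polynomial is *stable* if its eigenvalues or roots lie in the open unit disc.

**Assumption 1.** $(A,B)$ is controllable and $(C,A)$ is observable.

An *observer gain* is a matrix $L$ for which $A_L=A+LC$ is stable. It defines the left coprime factorization used in [1], namely the transfer matrix $\mathbf P_L=[\mathbf M\ \ {-\mathbf N}]$ from $(y,u)$ to $v$ in

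$$x^+=A_Lx-Ly+Bu,\qquad v=y-Cx. \tag{1}$$

Every left coprime factorization has the form $\mathbf P=\mathbf V\mathbf P_L$ with $\mathbf V,\mathbf V^{-1}\in\mathcal{RH}_\infty$ [12]. We write $g(L)$ for the largest dimension of a complex eigenspace of $A_L$. Observability gives $1\le g(L)\le\operatorname{rank}C$.

With $\zeta=(x,\xi)$, equation (1) and the controller equations give

$$\zeta^+=\mathcal A\zeta+\mathcal Bv,\qquad \mathcal A=\begin{bmatrix}A+BD_KC&BC_K\\B_KC&A_K\end{bmatrix},\quad \mathcal B=\begin{bmatrix}BD_K-L\\B_K\end{bmatrix}. \tag{2}$$

The controller is *stabilizing* if $\mathcal A$ is stable for a minimal realization of $\mathbf K$. We will use the identity

$$\mathcal A\,(x,0)-\mathcal BCx=(A_Lx,0). \tag{3}$$

### B. Certificates and the filtering LMI

**Definition 1.** Fix a factorization $\mathbf P$ and $\epsilon\in(0,1]$. A *certificate* for $\mathbf K$ is a filter $\mathbf F=\begin{bmatrix}\mathbf X\\\mathbf Y\end{bmatrix}\in\mathcal{RH}_\infty$ with

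$$\mathbf Y=\mathbf K\mathbf X,\qquad\|\mathbf P\mathbf F-I\|_\infty<\epsilon .$$

We write $r_\epsilon(\mathbf K)$ for the least order of a certificate.

Evaluating the residual at $z=\infty$ shows that $\mathbf X(\infty)$ is invertible. By [1, Theorems 1 and 2], a certificate exists exactly when $\mathbf K$ is stabilizing.

Let $(A_P,B_P,C_P,D_P)$ be a stable realization of $\mathbf P$ with $\nu$ states. The LMI of [1, Theorem 4], in symmetric $X,Z$ and matrices $Q_1,\dots,Q_4$, is

$$\begin{bmatrix}X&Z&A_PX+B_PQ_3&A_PZ+B_PQ_3&B_PQ_4&0\\ \star&Z&Q_1&Q_1&Q_2&0\\ \star&\star&X&Z&0&(C_PX+D_PQ_3)^{\mathsf T}\\ \star&\star&\star&Z&0&(C_PZ+D_PQ_3)^{\mathsf T}\\ \star&\star&\star&\star&I&(D_PQ_4-I)^{\mathsf T}\\ \star&\star&\star&\star&\star&\epsilon^2I\end{bmatrix}\succ0. \tag{4}$$

A feasible point yields $\mathbf F=Q_4+Q_3(zZ-Q_1)^{-1}Q_2$, and we say that the LMI *reaches* $\mathbf Y\mathbf X^{-1}$. The realization (1) has $\nu=n$. Appending states with zero system matrices gives any larger $\nu$.

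**Lemma 1.** The LMI (4) reaches $\mathbf K$ if and only if $r_\epsilon(\mathbf K)\le\nu$.

*Proof.* We follow the change of variables in [1]. Inequality (4) is the strict bounded real inequality for $\mathbf P\mathbf F-I$, with filter realization $(Q_1Z^{-1},Q_2,Q_3Z^{-1},Q_4)$ and Lyapunov matrix $\begin{bmatrix}X&Z\\Z&Z\end{bmatrix}$. So a feasible point gives a certificate of order at most $\nu$.

Conversely, realize such a certificate stably with $\nu$ states, and let $\begin{bmatrix}X&U\\U^{\mathsf T}&\hat X\end{bmatrix}$ solve the strict bounded real inequality. After a small perturbation, $U$ is invertible. Multiplying the filter state by $U\hat X^{-1}$ gives the required form, with $Z=U\hat X^{-1}U^{\mathsf T}$. ∎

### C. Problem statement

The question studied in this paper is the following.

> *How many filter states does the LMI need to reach every full-order stabilizing controller, and how much does it reach with only $n$?*

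## III. Filter Order via Lyapunov Functions

Throughout this section, $\mathbf P=\mathbf P_L$.

### A. Elimination lemma

We use Parrott's theorem [13], a form of the projection lemma [6], [7].

**Lemma 2.** Let $T:E\to E'$ be a linear map of finite-dimensional Euclidean spaces, and let $\mathcal K\subset E$ and $\mathcal R\subset E'$ be subspaces. There is a linear map $\Theta:E\to\mathcal R$ that vanishes on $\mathcal K$ and has $\|T+\Theta\|<1$ if and only if

1. $|Ts|<|s|$ for all nonzero $s\in\mathcal K$, and
2. $\operatorname{dist}(Ts,\mathcal R)<|s|$ for all nonzero $s\in E$.

### B. A rank formula

Put $\rho=(\epsilon^{-2}-1)^{1/2}$. For $\Pi\succ0$ of the size of $\mathcal A$, let $V(\zeta)=\zeta^{\mathsf T}\Pi\zeta$, and let $\Pi_{11}$ be the leading $n\times n$ block. Consider

$$A_L^{\mathsf T}SA_L+C^{\mathsf T}C\prec S, \tag{5}$$

$$\mathcal A\Pi^{-1}\mathcal A^{\mathsf T}+\rho^2\mathcal B\mathcal B^{\mathsf T}\prec\Pi^{-1}. \tag{6}$$

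A matrix and its transpose have the same norm, so (6) is equivalent to

$$V(\mathcal A\zeta+\rho\mathcal Bv)<V(\zeta)+|v|^2\qquad\text{for all }(\zeta,v)\ne0. \tag{7}$$

**Theorem 1.** Let $\mathbf K$ be stabilizing of order $q$, and form (2) from a minimal realization. Then

$$r_\epsilon(\mathbf K)=q+\min\big\{\operatorname{rank}(S-\Pi_{11})\ :\ \Pi\succ0,\ S\succeq\Pi_{11},\ (5),\ (6)\big\}. \tag{8}$$

*Proof.* **Step 1.** We show that a certificate with $r$ states exists if and only if some $r$-state realization of $\mathbf K$, possibly nonminimal, admits $\Pi\succ0$ satisfying (6), and (5) with $S=\Pi_{11}$.

Let the filter have input $w$, state $\xi$ and output $(y,u)$. Since $\mathbf X(\infty)$ is invertible, we can solve for $w$ in terms of $(\xi,y)$. Thus a certificate consists of a realization of $\mathbf K$ with state $\xi$, together with an equation $y=H\xi+Jw$. Conversely, every such system has $\mathbf Y=\mathbf K\mathbf X$.

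By the bounded real lemma, this system is stable with residual norm below $\epsilon$ exactly when, for some $\Pi\succ0$,

$$V(\mathcal A\zeta+\mathcal Bv)+|v-w|^2<V(\zeta)+\epsilon^2|w|^2,\qquad v=H\xi+Jw-Cx,$$

for all $(\zeta,w)\neq0$. We eliminate $H$ and $J$ by Lemma 2. Use the squared norm $V(\zeta)+\epsilon^2|w|^2$ on the domain and $V(\zeta)+|e|^2$ on the target, and set

$$T(\zeta,w)=(\mathcal A\zeta-\mathcal BCx,\,-Cx-w),\qquad\mathcal K=\{\xi=0,\ w=0\},\qquad\mathcal R=\{(\mathcal By,y):y\in\mathbb R^p\}.$$

By (3), the first condition is (5) with $S=\Pi_{11}$.

The second condition says that composition with $T$ strictly reduces the norm of each nonzero functional vanishing on $\mathcal R$. These functionals are $\lambda^{\mathsf T}(\zeta-\mathcal Be)$, and their compositions with $T$ are $\lambda^{\mathsf T}(\mathcal A\zeta+\mathcal Bw)$. The condition is therefore

$$\mathcal A\Pi^{-1}\mathcal A^{\mathsf T}+\epsilon^{-2}\mathcal B\mathcal B^{\mathsf T}\prec\Pi^{-1}+\mathcal B\mathcal B^{\mathsf T},$$

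which is (6).

**Step 2 (≥ in (8)).** Take an $r$-state realization and a form $\hat V$ as in Step 1, with leading block $S$. Restrict $\xi$ to the reachable subspace of $(A_K,B_K)$. This preserves (7) and $S$.

Let $\mathcal N$ be the unobservable subspace of the restricted controller. Then $\dim\mathcal N\le r-q$, and $\{0\}\times\mathcal N$ is invariant for the closed loop. The quotient by it is the system (2) of a minimal realization. On the quotient, define

$$V(\zeta)=\min_{\eta\in\mathcal N}\hat V(\zeta+(0,\eta)).$$

Applying (7) for $\hat V$ at a minimizer proves (7) for $V$. By the Schur complement formula, $S-\Pi_{11}$ is positive semidefinite with rank at most $\dim\mathcal N$.

**Step 3 (≤ in (8)).** Let $(\Pi,S)$ be feasible, and write $S-\Pi_{11}=R^{\mathsf T}R$, where $R$ has $k=\operatorname{rank}(S-\Pi_{11})$ rows. Add a controller state $\eta\in\mathbb R^k$ that affects neither $\xi$ nor $u$. The form

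$$\hat V(\zeta,\eta)=V(\zeta)+|Rx-\eta|^2$$

is positive definite and has leading block $S$. By Step 1, it suffices to choose $\eta^+$ as a linear function of $(\xi,\eta,y)$ so that $\hat V$ satisfies (7). In (7), the measurement is $y=Cx+\rho v$.

Apply Lemma 2 to $T(\zeta,\eta,v)=(\mathcal A\zeta+\rho\mathcal Bv,0)$, with squared norms $\hat V+|v|^2$ and $\hat V$. Take $\mathcal K=\{\xi=0,\ \eta=0,\ y=0\}$, and let $\mathcal R$ be the $\eta$-space.

By (3), the first condition reads $x^{\mathsf T}A_L^{\mathsf T}SA_Lx<x^{\mathsf T}Sx+|v|^2$, which follows from (5). The squared distance in the second condition is $V(\mathcal A\zeta+\rho\mathcal Bv)$, so that condition follows from (7). ∎

**Corollary 1.** For $\epsilon=1$, conditions (5) and (6) in (8) can be replaced by

$$A_L^{\mathsf T}SA_L\prec S,\qquad\mathcal A^{\mathsf T}\Pi\mathcal A\prec\Pi. \tag{9}$$

Moreover, every stabilizing controller of order $q$ has $r_1(\mathbf K)=q$ for some observer gain.

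*Proof.* Here $\rho=0$, and multiplying $(\Pi,S)$ by a large constant turns (9) into (5) and (6).

For the second claim, take any $\Pi\succ0$ as in (9). If $Cx=0$, then $\mathcal A(x,0)=(Ax,0)$. So $A$ strictly decreases the $\Pi_{11}$-norm on $\ker C$. Lemma 2 with $\mathcal K=\ker C$ and $\mathcal R=\mathbb R^n$ gives $L$ with $A_L^{\mathsf T}\Pi_{11}A_L\prec\Pi_{11}$. Take $S=\Pi_{11}$. ∎

**Remark 1 (Comparison with the Lyapunov test).** With $\nu=n$ and $\epsilon=1$, the LMI reaches a controller of order $n$ exactly when some quadratic closed-loop Lyapunov function, restricted to $\xi=0$, is a Lyapunov function of $A_L$. A suitable observer always exists, but it depends on the controller being sought.

## IV. Worst-Case Filter Order

### A. An upper bound

**Theorem 2.** For $\mathbf P=\mathbf P_L$, every stabilizing controller of order $q$ satisfies

$$r_\epsilon(\mathbf K)\le n+q\quad(0<\epsilon<1),\qquad r_1(\mathbf K)\le n+q-g(L).$$

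*Proof.* A small multiple of a closed-loop Lyapunov matrix satisfies (6), and a large multiple of a Lyapunov matrix of $A_L$ satisfies (5). This gives the first bound.

For the second, take $\Pi$ and $S\succ\Pi_{11}$ as in (9). Put $Y=S^{-1}$ and $Z=\Pi_{11}^{-1}-Y$. Then $A_LYA_L^{\mathsf T}\prec Y$ and $Z\succeq0$.

Suppose $\operatorname{rank}Z>n-g(L)$. By a dimension count, the complex range of $Z$ contains an eigenvector $w$ of $A_L$, with eigenvalue $\lambda$. The matrix $\Delta=\operatorname{Re}(ww^*)$ is nonzero and positive semidefinite. Its range lies in that of $Z$, and

$$A_L\Delta A_L^{\mathsf T}=|\lambda|^2\Delta\preceq\Delta .$$

Let $t>0$ be maximal with $Z-t\Delta\succeq0$. Replacing $Y$ by $Y+t\Delta$ preserves the Lyapunov inequality and lowers the rank of $Z$.

Repeat until $\operatorname{rank}Z\le n-g(L)$. Then $S=Y^{-1}\succeq\Pi_{11}$, and $S-\Pi_{11}$ has the same rank as $Z$. Corollary 1 gives the bound. ∎

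### B. A matching lower bound

Call a matrix a *unit Jordan block* if it is similar to a single Jordan block with eigenvalue 1. Such a matrix has exactly one invariant subspace of each dimension. The hardest controllers lie near one whose closed loop has this form.

**Lemma 3.** Given $q\ge n$ and finitely many observer gains, there is a $q$-state controller realization $K_0$, with matrices $\mathcal A_0,\mathcal B_0$ in (2), such that:

1. $\mathcal A_0$ is a unit Jordan block.
2. Every neighborhood of $K_0$ contains a nonempty open set of minimal stabilizing realizations.
3. For each given $L$, the $\mathcal A_0$-invariant subspace of codimension $g(L)$ contains, after complexification, no vector $(w,0)$ with $w$ an eigenvector of $A_L$.
4. For each given $L$, the pair $(\mathcal A_0,\mathcal B_0)$ is controllable.

The construction is in Appendix A. Near $K_0$, all closed-loop Lyapunov matrices degenerate in the same way.

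**Lemma 4.** Let $\mathcal A_k\to\mathcal A_0$, a unit Jordan block. Let $\Pi_k\succ0$ satisfy $\mathcal A_k^{\mathsf T}\Pi_k\mathcal A_k\preceq\Pi_k$. Write $\Pi_k=O_kD_kO_k^{\mathsf T}$, with $O_k$ orthogonal and $D_k=\operatorname{diag}(\pi_{k,1}\ge\pi_{k,2}\ge\cdots)$. Along a subsequence, $O_k\to O$ and $\pi_{k,j+1}/\pi_{k,j}\to0$ for every $j$. For every $j$, the columns of $O$ after the first $j$ span an $\mathcal A_0$-invariant subspace.

*Proof.* Pass to a subsequence on which $O_k$ and all the ratios converge. Split the indices into consecutive groups at the ratios that tend to zero.

The matrix $D_k^{1/2}O_k^{\mathsf T}\mathcal A_kO_kD_k^{-1/2}$ is a contraction. Hence the $(i,j)$ entry of $O_k^{\mathsf T}\mathcal A_kO_k$ has modulus at most $(\pi_{k,j}/\pi_{k,i})^{1/2}$, and $O^{\mathsf T}\mathcal A_0O$ is block lower triangular. Within a group the ratios have positive limits, so each diagonal block is similar to a contraction.

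Each diagonal block is also a unit Jordan block, since it is a subquotient of $\mathcal A_0$. A unit Jordan block with bounded powers has size one. So every group is a single index. ∎

**Theorem 3.** Fix $q\ge n$, $\epsilon\in(0,1]$ and finitely many observer gains. There is a nonempty open set of minimal $q$-state stabilizing controllers on which, for each of the factorizations $\mathbf P_L$,

$$r_\epsilon(\mathbf K)=\begin{cases}n+q-g(L),&\epsilon=1,\\ n+q,&\epsilon<1.\end{cases}$$

*Proof.* By Theorem 2 and Lemma 3(2), it suffices to prove the lower bound for one gain $L$ and all minimal stabilizing realizations near $K_0$. Suppose it fails along a sequence converging to $K_0$. Let $(\Pi_k,S_k)$ attain the minimum in (8), and write $g=g(L)$.

*Case $\epsilon=1$.* Apply Lemma 4, and let $U_k$ be the leading $g\times n$ block of $O_k^{\mathsf T}$. The kernel of its limit $U$ consists of those $x$ for which $(x,0)$ lies in the invariant subspace of codimension $g$. By Lemma 3(3), the pair $(U,A_L)$ is observable.

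We have $S_k\succeq(\Pi_k)_{11}\succeq\pi_{k,g}U_k^{\mathsf T}U_k$, and $S_k\succeq(A_L^i)^{\mathsf T}S_kA_L^i$ for all $i\geq0$. Hence, for some $c_0>0$ and all large $k$,

$$S_k\succeq\frac{\pi_{k,g}}n\sum_{i=0}^{n-1}(A_L^i)^{\mathsf T}U_k^{\mathsf T}U_kA_L^i\succeq c_0\,\pi_{k,g}I .$$

For $x\in\ker U_k$, on the other hand, $x^{\mathsf T}(\Pi_k)_{11}x\le\pi_{k,g+1}|x|^2$. Since $\pi_{k,g+1}/\pi_{k,g}\to0$, the matrix $S_k-(\Pi_k)_{11}$ is eventually positive definite on $\ker U_k$. Its rank is then at least $n-g$, a contradiction.

*Case $\epsilon<1$.* By (5) and observability, $S_k\succeq c_0I$ for a fixed $c_0>0$. Iterating (6) gives, for every $j$,

$$\Pi_k^{-1}\succeq\rho^2\sum_{i=0}^{j}\mathcal A_k^i\mathcal B_k\mathcal B_k^{\mathsf T}(\mathcal A_k^i)^{\mathsf T}.$$

By Lemma 3(1) and (4), $\lambda^{\mathsf T}\mathcal A_0^i\mathcal B_0$ is a nonzero polynomial in $i$ for each $\lambda\ne0$. At $K_0$ the sums therefore increase to infinity in every direction. By compactness of the unit sphere, so does their least eigenvalue.

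Continuity for each fixed $j$ now gives $\Pi_k\to0$. Thus $S_k-(\Pi_k)_{11}$ eventually has rank $n$, again a contradiction. ∎

### C. Arbitrary coprime factorizations

Factorizations of higher order are handled by a phase argument. For a stable polynomial $h$ and an interval $I$ of angles, define

$$\mu_h(I)=\sum_{h(\lambda)=0}\frac1{2\pi}\int_I\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2}\,d\theta ,$$

where roots are counted with multiplicity. This positive measure has mass $\deg h$ on the circle. If $h$ is real, half of the mass lies in $(0,\pi)$. Differentiating $\arg(e^{i\theta}-\lambda)$ shows that the increment of the argument across $I$ is

$$\Delta_I\arg h=\pi\mu_h(I)+\tfrac12|I|\deg h. \tag{10}$$

**Theorem 4.** For every left coprime factorization and every $q\ge n$, there is a nonempty open set of minimal $q$-state stabilizing controllers with $r_1(\mathbf K)\ge n+q-p$.

*Proof.* Write $\mathbf P=\mathbf V\mathbf P_L$ and $d=\det(zI-A_L)$. Let $\mathbf F$ be a certificate of order $r$, with characteristic polynomial $e$. As in Step 1 of Theorem 1, it defines an $r$-state realization of $\mathbf K$.

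Let $c$ be the closed-loop characteristic polynomial for that realization. By the reduction in Step 2, $c$ is a multiple of the one for a minimal realization. Since (2) is the state equation of $(\mathbf P_L\mathbf F)^{-1}$,

$$\det(\mathbf P\mathbf F)=\text{const}\cdot\det\mathbf V\cdot\frac{c}{de}.$$

For $|z|\geq1$, the eigenvalues of $\mathbf P\mathbf F$ have positive real parts. So $c$ is stable, and $\det(\mathbf P\mathbf F)$ has a continuous argument in $(-p\pi/2,p\pi/2)$ on the circle. By (10), every arc $I$ satisfies

$$\big|\mu_c(I)-\mu_e(I)-\sigma(I)\big|<p,\qquad \sigma(I):=\mu_d(I)-\tfrac1\pi\Delta_I\arg\det\mathbf V. \tag{11}$$

Fix an arc $I$ around $\theta=0$ with $|\sigma(I)|<1/2$. For minimal stabilizing realizations near $K_0$, all $n+q$ closed-loop poles are close to 1, so $\mu_c(I)>n+q-1/2$. Since $\mu_e(I)\le r$, inequality (11) gives $r>n+q-p-1$. ∎

**Corollary 2.** Let $\epsilon=1$. Call the LMI (4) *complete* if it reaches every stabilizing controller of order at most $n$.

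1. For $\mathbf P_L$, it is complete if and only if $\nu\ge2n-g(L)$. With $\nu=n$, this holds if and only if $A+LC$ is a multiple of the identity.
2. If $\operatorname{rank}C<n$, any finite family of observer-based LMIs with $\nu=n$ misses a nonempty open set of stabilizing controllers of order $n$.
3. If $\operatorname{rank}C=p$, the least $\nu$ of a complete LMI, over all left coprime factorizations, is $2n-p$.

*Proof.* By Lemma 1 and Theorems 2–4, it remains to find a gain with $g(L)=p$ in the third claim. We use the standard reduced-order observer. Choose coordinates with $C=[I\ \ 0]$. Then $(A_{12},A_{22})$ is observable, so $A_{22}+HA_{12}$ is stable for some $H$. The gain assigns the first block column of $A_L$ freely, so we can take

$$A_L=\begin{bmatrix}A_{12}\\A_{22}\end{bmatrix}\begin{bmatrix}H&I\end{bmatrix},$$

with $A_L=0$ if $p=n$. This matrix is stable and has rank at most $n-p$. ∎

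**Remark 2 (Choice of observer poles).** Distinct observer poles, which the random choice in [1, Section V] produces almost surely, give $g(L)=1$. Completeness then takes $2n-1$ filter states, even when the whole state is measured.

## V. Volume of the Reached Controllers

We now show that the loss extends beyond controllers with clustered closed-loop poles. Let the plant be SISO, with $\mathbf G=b/a$ and $a=\det(zI-A)$. Consider controllers

$$\mathbf K=\frac{\beta}{\alpha}=\frac{\beta_1z^{n-1}+\dots+\beta_n}{z^n+\alpha_1z^{n-1}+\dots+\alpha_n}.$$

Since $a$ and $b$ are coprime, $(\alpha,\beta)\mapsto c=a\alpha-b\beta$ is an affine bijection onto the monic polynomials of degree $2n$. The pair $(\alpha,\beta)$ is coprime outside a null set. So Lebesgue measure on the stabilizing coefficient vectors corresponds to the uniform distribution on the bounded set $\mathcal S_{2n}$ of real monic stable polynomials of degree $2n$.

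Let $\Phi_k$ be the volume fraction of these stabilizing controllers that have $r_1(\mathbf K)\le n+k$. The next lemma is proved in Appendix B.

**Lemma 5.** There is an absolute constant $\kappa>0$ with the following property. Let $n\ge44$, let $c$ be uniform on $\mathcal S_{2n}$, and fix a finite family of at least $n/7$ disjoint open intervals in $(0,\pi)$. If $\ell$ is the number of these intervals with $\mu_c(I)<1$, then $\mathbb E\,4^{-\ell}\le e^{-\kappa n}$.

**Theorem 5.** For every SISO plant of order $n\ge44$, every left coprime factorization and every integer $k\ge0$,

$$\Phi_k\le2^ke^{-\kappa n}.$$

For every $n\geq1$, the observer with all poles at zero gives $\Phi_0\ge(4e)^{-n}$.

*Proof.* *Upper bound.* The function $\theta\mapsto\sigma((0,\theta))$ from (11) is continuous and runs from $0$ to $n/2$ on $[0,\pi]$. Its first passages through $3,6,9,\dots$ define $\lfloor n/6\rfloor\ge n/7$ disjoint intervals with $\sigma(I)=3$. These intervals do not depend on the controller.

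Suppose $\alpha,\beta$ are coprime and $r_1(\mathbf K)\le n+k$. A certificate of least order has the form

$$\mathbf F=\frac fe\begin{bmatrix}\alpha\\\beta\end{bmatrix},\qquad\deg e=n+\deg f\le n+k .$$

The closed-loop polynomial in the proof of Theorem 4 is now $cf$. So $f$ is stable, and (11) gives, on each of our intervals,

$$\mu_c(I)+\mu_f(I)>\sigma(I)+\mu_e(I)-1\ge2 .$$

Thus $\mu_c(I)<1$ forces $\mu_f(I)>1$. As $\mu_f((0,\pi))\le k/2$, we get $\ell\le k/2$. Markov's inequality and Lemma 5 give $\Phi_k\le4^{k/2}e^{-\kappa n}$.

*Lower bound.* Now $d=z^n$. Put $m=2n$ and $c=z^m+\sum_{j=1}^mc_jz^{m-j}$. Suppose that

$$1+\sum_{j=1}^mc_j\cos j\theta>0\quad\text{for all }\theta. \tag{12}$$

The filter $\mathbf F=tz^{-n}[\alpha\ \ \beta]^{\mathsf T}$ has $\mathbf P\mathbf F=tc/z^m$, whose real part is positive on the circle. So it is a certificate for small $t>0$.

Let $\theta_i=(i+\frac12)\pi/(m+1)$ for $0\le i\le m$. The Fejér kernel is nonnegative, so the $m+1$ vectors

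$$\Big(2\big(1-\tfrac j{m+1}\big)\cos j\theta_i\Big)_{j=1}^m$$

satisfy the nonstrict form of (12). Hence the interior of their simplex satisfies (12). By discrete orthogonality of the cosines, the simplex has volume

$$\frac{\sqrt{m+1}}{m!}\,\big(2(m+1)\big)^{m/2}\prod_{j=1}^m\Big(1-\frac j{m+1}\Big)=\frac{\sqrt{2n+1}}{(n+\frac12)^n}\ge n^{-n}.$$

Fam's formula [15] states that $\operatorname{vol}\mathcal S_{2n}=\prod_{i=0}^{n-1}J_i^2$, where $J_i=\int_{-1}^1(1-t^2)^i\,dt$. Since $J_{i+1}/J_i=(2i+2)/(2i+3)$, the sequence $(i+1)J_i^2$ decreases from 4. Therefore $\operatorname{vol}\mathcal S_{2n}\le4^n/n!\le(4e/n)^n$. Dividing the two volumes proves the claim. ∎

**Remark 3 (Scope of the bound).** Reaching any fixed positive fraction of these controllers requires $\Omega(n)$ extra filter states, while $n-1$ extra states reach all of them for $\mathbf P_L$. The constant $\kappa$ from our proof is very small. The upper bound is thus asymptotic and gives no useful number at small orders.

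## VI. Examples

Both examples use $\epsilon=1$ and allow any observer poles in $[-\frac12,\frac12]$, the range used in [1].

### A. A second-order plant

An isolated node of the network in [1, Section V] has $\mathbf G=(z-1)/(z^2-3z+3)$. The controller

$$\mathbf K=\frac{-0.21499375\,z+1.4144875}{z^2-0.8\,z-0.19999375}$$

gives exactly $c=(z-0.95)^4$. Take $I=(-\theta_0,\theta_0)$ with $\tan(\theta_0/2)=2/15$. A real root $\lambda$ contributes $\frac2\pi\arctan\big(\frac2{15}\cdot\frac{1+\lambda}{1-\lambda}\big)$ to the measure of $I$. Hence

$$\mu_c(I)-\mu_d(I)\ge4-\tfrac8\pi\arctan\tfrac5{26}-\tfrac4\pi\arctan\tfrac25>4-\tfrac1\pi\big(\tfrac{20}{13}+\tfrac85\big)>3 .$$

For a filter of order 2, (11) would make this quantity less than 3. So no such observer lets the LMI with $\nu=2$ reach $\mathbf K$. By Theorem 2, $\nu=3$ suffices.

### B. Unbounded loss of closed-loop performance

Take the Euler-sampled triple integrator $\mathbf G=s^{-3}$, where $s=(z-1)/h$ and $0<h\le1$. Measure performance by

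$$\gamma(\mathbf K)=\left\|\begin{bmatrix}1&-\mathbf G\\-\mathbf K&1\end{bmatrix}^{-1}\right\|_\infty .$$

**Proposition 1.** There are second-order stabilizing controllers for which $\gamma$ is bounded uniformly in $h$. The infimum of $\gamma$ over all controllers reached with $\nu=3$ and observer poles in $[-\frac12,\frac12]$ tends to infinity as $h\to0$.

*Proof.* For $\mathbf K=-(10s^2+5s+1)/(s^2+5s+10)$, the closed-loop maps are fixed proper functions of $s$ with denominator $(s+1)^5$. Since $|z|\ge1$ implies $|s+1|\ge1$, they are uniformly bounded.

Suppose now that reached controllers have $\gamma\le\gamma_0$ along a sequence $h\to0$. Write their certificates as $[\alpha\ \ \beta]^{\mathsf T}/e$ with $\deg e\le3$. Regard $(\alpha,\beta)$ as polynomials in $s$, normalize the coefficient vector, and pass to a nonzero limit $(\alpha_0,\beta_0)$. With $c_0=s^3\alpha_0-\beta_0$, the closed-loop bounds give

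$$|\alpha_0|,\ \ |s^3\alpha_0|,\ \ |s^3\beta_0|\ \le\ \gamma_0|c_0|\qquad\text{for }\operatorname{Re}s\ge0 .$$

Cancel the greatest common divisor of $\alpha_0$ and $\beta_0$ to obtain $\alpha_1,\beta_1,c_1$, which satisfy the same inequalities. Then $c_1$ has no zero with $\operatorname{Re}s\geq0$, and $\deg c_1\ge3+\max(\deg\alpha_1,\deg\beta_1)$.

All coefficients of a Hurwitz polynomial are nonzero. The coefficient of $s^2$ shows that $\deg\beta_1\ge2$, so $\deg c_0\ge5$. Hence at least five closed-loop poles lie within $O(h)$ of $z=1$.

On $I=(-\sqrt h,\sqrt h)$ we then have $\mu_c(I)\ge5-o(1)$, $\mu_d(I)=o(1)$ and $\mu_e(I)\le3$. This contradicts (11). ∎

## VII. Conclusions

For a minimal plant with an observer-based factorization, the filtering LMI with tolerance one reaches all full-order stabilizing controllers exactly when it has at least $2n-g(L)$ filter states. With $n$ states, the observer restricts the design. In the SISO case it leaves an exponentially small fraction of the strictly proper full-order controllers, and a poorly chosen observer can cause an unbounded performance loss. The exact exponent in Theorem 5 and the worst-case filter order for $q<n$ remain open.

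## Appendix

### A. Proof of Lemma 3

*A chain of row vectors.* Let $\mathcal H$ be the linear space of tuples $(u_1,\dots,u_n)$ of real row vectors such that each $u_j(A-I)-u_{j-1}$ lies in the row space of $C$, where $u_0=0$. For any observer gain $L$, put $R=(A_L-I)^{-1}$. The elements of $\mathcal H$ are then given by

$$u_j=(u_{j-1}+t_jC)R,\qquad t_j\in\mathbb R^{1\times p}\text{ arbitrary}. \tag{13}$$

Some element of $\mathcal H$ is a basis, by Hautus's argument [14]. Choose the $t_j$ in turn so that $u_j$ lies outside $\mathcal U=\operatorname{span}(u_1,\dots,u_{j-1})$. If this fails at some $j\le n$, then $\mathcal U$ contains $u_{j-1}R$ and the rows of $CR$. By (13), it is $R$-invariant. It is therefore $A_L$-invariant and contains the rows of $C$, contrary to observability.

For each $L$, with $g=g(L)$, some element of $\mathcal H$ has the following property:

$$\text{no eigenvector of }A_L\text{ is annihilated by all of }u_1,\dots,u_g. \tag{14}$$

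Indeed, $C$ is injective on each eigenspace of $A_L$, and these have dimension at most $g$. For generic real $t_1,\dots,t_g$, the rows $t_jC$ therefore annihilate no common eigenvector. Since $t_jC=u_j(A_L-I)-u_{j-1}$, property (14) follows.

Being a basis and satisfying (14) are nonempty Zariski-open conditions on $\mathcal H$. So we can fix one basis in $\mathcal H$ that satisfies (14) for all the given gains.

*The controller.* Since the $u_j$ form a basis, there is $L_0$ with $u_j(A+L_0C-I)=u_{j-1}$ for all $j$. Thus $A+L_0C$ is a unit Jordan block. The dual argument gives $F_0$ such that $A+BF_0$ is one too. Consider

$$\xi^+=(A+BF_0)\xi+(BD-L_0)(y-C\xi),\qquad u=F_0\xi+D(y-C\xi).$$

In the coordinates $(x-\xi,\xi)$, the closed-loop matrix is

$$\begin{bmatrix}A+L_0C&0\\(BD-L_0)C&A+BF_0\end{bmatrix}.$$

Let $x_1$ be the right eigenvector of the first diagonal block, and $w_2$ the left eigenvector of the second. Assumption 1 gives $Cx_1\ne0$ and $w_2B\ne0$. Choose $D$ with $w_2(BD-L_0)Cx_1\ne0$.

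An eigenvector of the closed loop has first component $tx_1$. Multiplying the second block row of the eigenvalue equation by $w_2$ gives $t=0$. So the eigenspace is a line, and the closed loop is a unit Jordan block.

If $q>n$, append states $\eta^+=J\eta+E\xi$, with $J$ a unit Jordan block of size $q-n$. The eigenvector just found has $\xi\neq0$, so the same argument gives $E$ for which the enlarged closed loop is a unit Jordan block. This defines $K_0$ and proves claim 1.

*Claim 2.* The matrix $A+L_0C$ is observable from any row of $C$ that does not annihilate $x_1$. Its characteristic polynomial is an invertible affine function of the corresponding column of the gain. So an arbitrarily small change of $L_0$ makes it stable. The same holds for $F_0$ and for $J$, and the triangular structure persists under these changes. Finally, stabilizing realizations form an open set, and minimal ones form an open dense set.

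*Claim 3.* The equations $u_j(x-\xi)=0$ for $j\le g$ define an invariant subspace of codimension $g$, which is the only one. Now use (14).

*Claim 4.* The left eigenvector of $\mathcal A_0$ is the functional $u_1(x-\xi)$. Applied to $\mathcal B_0$, it gives $u_1(L_0-L)$. If this were zero, then $u_1A_L=u_1$, contrary to the stability of $A_L$. ∎

### B. Proof of Lemma 5

*A determinantal process.* The link between random stable polynomials and Jacobi ensembles is known in random matrix theory; compare [18]. We derive the case we need.

Put $c^*(z)=z^{2n}c(1/z)$ and $t=(z+z^{-1})/2$. Define monic polynomials $\phi,\psi$ of degree $n$ by

$$zc+c^*=(z+1)(2z)^n\phi(t),\qquad zc-c^*=(z-1)(2z)^n\psi(t).$$

The map $c\mapsto(\phi,\psi)$ is an affine bijection. By the discrete Hermite–Biehler theorem [16], $c$ is stable exactly when the roots $s_i$ of $\phi$ and $t_i$ of $\psi$ are real and satisfy

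$$1=:t_0>s_1>t_1>\dots>s_n>t_n>-1 .$$

In these coordinates, Lebesgue measure is proportional to $\Delta(s)\Delta(t)\,ds\,dt$, where $\Delta$ is the absolute Vandermonde determinant. Integrating $\Delta(s)$ row by row over $t_i<s_i<t_{i-1}$ gives $\Delta(t_0,\dots,t_n)/n!$. So $(t_1,\dots,t_n)$ has density proportional to

$$\Delta(t)^2\prod_{i=1}^n(1-t_i).$$

This is the determinantal process of the projection onto polynomials of degree below $n$ in $L^2([-1,1],(1-t)\,dt)$. We use two standard facts about it.

- Let $\Gamma$ be the Gram matrix, over an interval, of an orthonormal basis of these polynomials. The expected number of points in the interval is $\operatorname{tr}\Gamma$, and the interval is empty with probability $\det(I-\Gamma)$ [17].
- The process is negatively associated [19]. In particular, nonnegative nondecreasing functions $f_j$ of the counts in disjoint intervals satisfy $\mathbb E\prod_jf_j\le\prod_j\mathbb Ef_j$.

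Call an interval $I\subset(0,\pi)$ *empty* if it contains no point $\arccos t_i$. These points are the solutions of $zc/c^*=1$ on the open upper half circle. By (10), the argument of $zc/c^*$ increases by $|I|+2\pi\mu_c(I)$ across $I$. Hence every empty interval has $\mu_c(I)<1$.

*Short intervals are empty with probability bounded below.* Among the given intervals, fewer than $n/21$ are longer than $21\pi/n$, and fewer than $n/21$ have expected count above 21. So at least $n/21$ of them have length at most $66/n$ and expected count at most 21. Call these *good*, and fix a good interval $I$.

For a nonzero real polynomial $\chi$ of degree below $n$, let

$$T(\theta)=\chi(\cos\theta)^2(1-\cos\theta)\sin\theta .$$

This is an odd trigonometric polynomial of degree at most $2n$, nonnegative on $[0,\pi]$. Normalize it so that its maximum is $T(\theta_0)=1$, with $\theta_0\in[0,\pi]$. Then $\int_IT\le66/n$.

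Since $n\ge44$, the set $[0,\pi]$ contains an interval of length $68/n$ with endpoint $\theta_0$. That interval has a subinterval of length $1/n$ disjoint from $I$.

The function $f(s)=T(\theta_0+s/n)$ is entire, with $f(0)=1$ and $|f(s)|\le e^{2|\operatorname{Im}s|}$. Such functions form a compact family by Montel's theorem, and none of them vanishes on an interval. So there is an absolute $\eta_0>0$ such that $\int|f|\ge\eta_0$ over every unit subinterval of $[-68,68]$. It follows that $\int_{[0,\pi]\setminus I}T\ge\eta_0/n$.

The ratios $\int_IT/\int_0^\pi T$ are the Rayleigh quotients of $\Gamma$. Its eigenvalues $\lambda_i$ are therefore at most $1-\eta$, where $\eta=\eta_0/(66+\eta_0)$. Consequently,

$$\Pr(I\text{ is empty})=\prod_i(1-\lambda_i)\ge e^{-\operatorname{tr}\Gamma/\eta}\ge e^{-21/\eta}=:p_0 .$$

*Conclusion.* For each good interval, let $f_j=1/4$ if it is empty and $f_j=1$ otherwise. Negative association gives

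$$\mathbb E\,4^{-\ell}\le\mathbb E\prod_jf_j\le\big(1-\tfrac34p_0\big)^{n/21}\le e^{-p_0n/28}.$$

The lemma holds with $\kappa=p_0/28$. ∎
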